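\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\scmp}{scmp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\BE}{\mathcal{B}^{\mathrm{Eq}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{A short proof of Nakamura's characterization of\\
generalized Nash bargaining solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{nakamura-a} characterized the multi-valued solutions on compact,
comprehensive, possibly non-convex bargaining problems that satisfy intermediate
Pareto, scale invariance, anonymity, continuity, and weak independence of
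irrelevant alternatives. They are the solutions that maximize a max-min of
weighted products of normalized utilities. The original proof rests on a
rationalization theorem from a companion paper and on a representation theorem
from decision theory. We give a short elementary proof that invokes neither. We
attach a cube to a normalized problem and enlarge it until its corner ties with
the chosen outcomes. The vectors that tie with the corner of the unit cube then
yield the representation by an explicit formula, which is also valid when some
utilities are zero. We also prove the converse implication, which was stated
without proof.
\end{abstract}

\section{Introduction}

The solutions of \citet{nash} and \citet{ks} part ways over independence of
irrelevant alternatives (IIA). In their multi-valued forms, however, both obey
IIA among problems in which all players have the same maximal utility.
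\citet{nakamura-a} calls this property \emph{weak IIA}. His main theorem
describes all solutions on compact, comprehensive problems that satisfy it along
with intermediate Pareto, scale invariance, anonymity, and continuity. Each of
them maximizes a weighted product of normalized utilities, with the weights and a
multiplier selected by a max-min rule.

The original derivation of this representation has three stages. A theorem of
\citet{nakamura-b} first supplies a continuous, monotone, symmetric, homogeneous
function that the solution maximizes. After a logarithmic change of variables,
the argument for Theorem~3 of \citet{cfil} puts this function in max-min form,
and symmetry is read off from their construction. Finally, the formula is
transformed back and extended by continuity to outcomes with zero coordinates.

This paper derives the representation directly from the axioms, by three lemmas
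of a few lines each. First, if the cube $[0,t]^n$ is attached to a normalized
problem, then for some $t$ its corner is chosen together with the outcomes chosen
before. Second, two such ties can be compared inside the union of the two
problems. These facts already produce the objective function. Third, each vector
$y$ that ties with $(1,\dots,1)$ gives a multiplier $1/\prod_i y_i^{w_i}$ for the
weight vector $w$, and these multipliers are all that the representation needs.
There is no preference relation whose transitivity must be checked, no change of
variables, and no passage to the boundary by limits. This direction does not even
require showing that the objective function is continuous.

We also prove the converse, for which \citet{nakamura-a} gives no proof. It
requires an argument, because a max-min of weighted products can be discontinuous
on the boundary of the orthant. We show that this does not happen when the
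formula defines a solution.

The ingredients have precedents. Measuring a vector by an equivalent point on the
diagonal goes back to \citet{wold}. Our objective function is the same as that of
\citet{nakamura-b}, who also uses symmetric comprehensive hulls to compare a
vector with the diagonal.\footnote{Our description of the companion paper relies
on the account in the Appendix of \citet{nakamura-a}, which restates its theorem
and the definition of its function.} Comparing choices inside a union is a
standard device of revealed preference theory \citep{arrow,hansson}; on
rationalizable bargaining solutions, see \citet{pw}, \citet{okzhou}, and
\citet{xy}. Writing an increasing homogeneous function as an upper envelope of
the functions $\min_i x_i/y_i$ is a basic idea of abstract convexity \citep{rg}.
Additive versions appear in \citet{rs} and \citet{agh}, and \citet{xia} has a
related representation of preferences. In particular, on strictly positive
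vectors our Lemma~\ref{lem_envelope} is a multiplicative, max-min form of
Corollary~3.8 of \citet{agh}. Our contribution is the short route from the axioms
to the formula, together with the treatment of the boundary in both directions.
None of the results just cited is assumed in the proofs.

Sections~\ref{sec_problem} and~\ref{sec_axioms} recall the model and the axioms.
Section~\ref{sec_main} states the theorem and explains the construction.
Section~\ref{sec_full} treats the variant with full IIA, and
Section~\ref{sec_concl} concludes. The Appendix contains the proofs.

\section{The bargaining problem}\label{sec_problem}

\subsection{Preliminaries}

The model is that of \citet{nakamura-a}. There are $n\ge2$ players, indexed by
$N=\{1,\dots,n\}$. The disagreement point is the origin $\zero$, and
$\one=(1,\dots,1)$. The relations $x\ge y$ and $x\gg y$ mean weak and strict
inequality in every coordinate. Products and quotients of vectors are taken
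coordinatewise. For a permutation $\pi$ of $N$, put
$x^\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$.

A set $S\subset\R^n_+$ is \emph{comprehensive} if $\zero\le y\le x$ and $x\in S$
imply $y\in S$. It is \emph{symmetric} if $x\in S$ implies $x^\pi\in S$ for every
$\pi$. The smallest symmetric comprehensive set containing $A\subset\R^n_+$ is
\[
  \scmp A=\{z\in\R^n_+\mid z\le a^\pi
  \text{ for some $a\in A$ and some permutation $\pi$}\}.
\]
A \emph{problem} is a nonempty, compact, comprehensive set $S\subset\R^n_+$ such
that $b_i(S)=\max_{x\in S}x_i$ is positive for each $i$. It need not be convex.
We write $\B$ for the class of problems and $\BE$ for the subclass on which
$b_1(S)=\dots=b_n(S)$. Observe that $\BE$ contains every symmetric problem and is
closed under finite unions.

A point $x\in S$ is \emph{weakly efficient} if no $y\in S$ has $y\gg x$. It is
\emph{strictly efficient} if no $y\in S$ other than $x$ has $y\ge x$.

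\subsection{Bargaining solutions}

A \emph{solution} is a correspondence $F$ on $\B$ with
$\emptyset\ne F(S)\subset S$ for every $S$. The \emph{Nash},
\emph{Kalai--Smorodinsky}, and \emph{relative utilitarian} solutions choose the
points of $S$ that maximize, respectively, the product, the minimum, and the sum
of the normalized utilities $x_i/b_i(S)$.\footnote{\citet{peitler} characterizes
the last of these on a domain with non-convex problems. One of his axioms is a
related weakening of IIA.}

\section{Axioms for solutions}\label{sec_axioms}

The theorem involves five requirements on a solution $F$. The first four concern
efficiency, units of measurement, equal treatment, and limits of problems.

\begin{description}
\item[Intermediate Pareto.] In each $S\in\B$, every point of $F(S)$ is weakly
efficient, and some point of $F(S)$ is strictly efficient.

\item[Scale Invariance.] $F(aS)=aF(S)$ whenever $S\in\B$ and $a\gg\zero$.

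\item[Anonymity.] If $S\in\B$ is symmetric, then so is $F(S)$.

\item[Continuity.] If problems $S^k$ converge to a problem $S$ in the Hausdorff
metric, and points $x^k\in F(S^k)$ converge to $x\in S$, then $x\in F(S)$.
\end{description}

The fifth is the choice axiom of \citet{arrow}, confined to $\BE$.

\begin{description}
\item[Weak IIA.] If $S,S'\in\BE$, $S'\subset S$, and $F(S)$ meets $S'$, then
$F(S')=S'\cap F(S)$.
\end{description}

\section{The representation theorem}\label{sec_main}

Let $\Delta=\{w\in\R^n_+\mid\sum_i w_i=1\}$. A function
$c:\Delta\to(0,+\infty]$ is \emph{log-convex} if $\log c$ is convex on the set
where $c$ is finite. A collection of such functions is \emph{symmetric} if, along
with $c$, it contains $c^\pi:w\mapsto c(w^\pi)$ for every permutation $\pi$. We
use the conventions $0^0=1$ and $(+\infty)\cdot0=+\infty$. Thus a player with
weight zero does not affect a product, and weights with $c(w)=+\infty$ are
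disregarded in a minimum.

The equivalence below is Theorem~1 of \citet{nakamura-a}. The last sentence
records the collection that our proof produces.

\begin{theorem}\label{thm_main}
For a solution $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ satisfies \emph{intermediate Pareto}, \emph{scale invariance},
\emph{anonymity}, \emph{continuity}, and \emph{weak IIA}.
\item[(b)] For some nonempty symmetric collection $\C$ of log-convex functions
$c:\Delta\to(0,+\infty]$ with $\max_{c\in\C}\min_{w\in\Delta}c(w)=1$,
\begin{equation}\label{eq_main}
  F(S)=\argmax_{x\in S}\Bigl\{\max_{c\in\C}\min_{w\in\Delta}
  c(w)\prod_{i\in N}\Bigl(\frac{x_i}{b_i(S)}\Bigr)^{w_i}\Bigr\}
  \qquad\text{for every }S\in\B.
\end{equation}
\end{enumerate}
Under (a), one may take $\C=\{c_y\mid y\in Y\}$, where, with $1/0=+\infty$,
\begin{equation}\label{eq_explicit}
  Y=\{y\mid y,\one\in F(R)\text{ for some }R\in\BE\},
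  \qquad
  c_y(w)=\frac{1}{\prod_{i\in N}y_i^{w_i}}.
\end{equation}
\end{theorem}

Nakamura reads each $c\in\C$ as an expert advising an arbitrator. In
\eqref{eq_explicit}, an expert is simply a benchmark $y$ that the solution treats
as exactly as good as $\one$. A weighted geometric mean is smallest when all the
weight falls on its smallest entry. The expert's evaluation of a normalized
outcome $x$ is therefore $\min_{i:y_i>0}x_i/y_i$, the largest number $s$ with
$sy\le x$. No expert overrates $x$, and an expert whose benchmark is proportional
to $x$ rates it correctly. The benchmarks are given by $\prod_iy_i=1$ for the
Nash solution, by $\min_iy_i=1$ for the Kalai--Smorodinsky solution, and by
$\sum_iy_i=n$ for the relative utilitarian solution.

Benchmarks with zero coordinates cannot in general be discarded. Let $n=2$, and
keep only the $c_y$ with $y\gg\zero$ and $y_1+y_2=2$. This collection is
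symmetric and normalized as in (b), and its members are log-convex. Its max-min
equals $(x_1+x_2)/2$ when $x\gg\zero$, but it equals $0$ on the axes. Hence a
formula that agrees with a continuous function on the open orthant may disagree
with it on the boundary. Moreover, on the problem
$\{x\in\R^2_+\mid\sqrt{x_1}+\sqrt{x_2}\le1\}$ this max-min never reaches its
supremum $1/2$, so the collection defines no solution. This is consistent with
Theorem~\ref{thm_main}, where $F$ is assumed to be nonempty-valued. That
assumption is what yields continuity in the proof that (b) implies
(a).\footnote{One could instead read the objective in \eqref{eq_main} on the
boundary as the continuous extension of its values at strictly positive vectors.
Our proof covers that reading too. The function $V$ constructed from (a) is
continuous by Lemma~\ref{lem_cont}. Conversely, a continuous extension is a mean
in the sense of the Appendix, and the proof of (a) uses nothing else about it.}

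\section{Full IIA and homogeneity}\label{sec_full}

Say that $F$ satisfies \emph{IIA} if the condition in weak IIA holds with $\B$ in
place of $\BE$. Say that it satisfies \emph{homogeneity} if
$F(\lambda S)=\lambda F(S)$ for all $S\in\B$ and all scalars $\lambda>0$. Our
argument also gives Theorem~2 of \citet{nakamura-a}.

\begin{theorem}\label{thm_full}
A solution $F$ has the properties \emph{intermediate Pareto}, \emph{homogeneity},
\emph{anonymity}, \emph{continuity}, and \emph{IIA} exactly when statement (b) of
Theorem~\ref{thm_main} holds with $x_i$ in place of $x_i/b_i(S)$.
\end{theorem}

\section{Concluding remark}\label{sec_concl}

The proof gives slightly more than the equivalence in Theorem~\ref{thm_main}.
Each function in $\C$ can be taken log-linear on a face of $\Delta$ and infinite
elsewhere. Also, the derivation of (b) applies continuity only along the paths
$t\mapsto S\cup[0,t]^n$ with $S\in\BE$ fixed. Given the other four axioms,
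continuity along these paths therefore implies continuity in full.

\appendix
\section{Appendix: proofs of the results}

Call $V:\R^n_+\to\R_+$ a \emph{mean} if $V(\one)=1$ and $V$ is nondecreasing
($x\ge y$ implies $V(x)\ge V(y)$), symmetric ($V(x^\pi)=V(x)$), and homogeneous
($V(\lambda x)=\lambda V(x)$ for $\lambda\ge0$).

\subsection{Proof of Theorem~\ref{thm_main}: (a) implies (b)}\label{app_onlyif}

Assume (a). To treat the origin like any other vector, let $\E$ consist of $\BE$
and the set $\{\zero\}$, and put $F(\{\zero\})=\{\zero\}$. Then $\E$ is closed
under finite unions and contains $\scmp\{x\}$ for every $x\in\R^n_+$. In
particular, it contains all cubes $[0,t]^n$. Intermediate Pareto, anonymity, and
weak IIA remain true on $\E$, and so does $F(\lambda S)=\lambda F(S)$ for
$\lambda\ge0$. For $S\in\E$ and $t\ge0$, write $S_t=S\cup[0,t]^n$.

\begin{lem}\label{lem_tie}
For each $S\in\E$, there is $t\ge0$ such that $F(S)\subset F(S_t)$ and
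$t\one\in F(S_t)$.
\end{lem}

\begin{proof}
If $S=\{\zero\}$, take $t=0$. Otherwise $t\mapsto S_t$ is a Hausdorff-continuous
path of problems, so \emph{continuity} shows that the sets
\[
  A=\{t\ge0\mid F(S)\subset F(S_t)\},\qquad B=\{t\ge0\mid t\one\in F(S_t)\}
\]
are closed. Given $t$, take a strictly efficient point of $S_t$ that belongs to
$F(S_t)$. If it lies in the cube, it is $t\one$, and $t\in B$. If it lies in $S$,
then $t\in A$ by \emph{weak IIA}. Thus $A\cup B=\R_+$. Moreover $0\in A$, and
$t\in B$ once the cube contains $S$. Since $\R_+$ is connected, $A$ meets $B$.
\end{proof}

\begin{lem}\label{lem_compare}
Let $R,T\in\E$ satisfy $r\one\in F(R)$ and $t\one\in F(T)$, and let
$x\in F(R)\cap T$. Then $r\le t$, with equality if and only if $x\in F(T)$.
\end{lem}

\begin{proof}
Put $U=R\cup T$. If $F(U)$ meets $R$, then by \emph{weak IIA} it contains $x$,
which is a point of $T$. So $F(U)$ meets $T$ in any case, and \emph{weak IIA}
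gives $F(T)=T\cap F(U)$. Hence $t\one\in F(U)$. As $r\one\in U$, weak efficiency
gives $r\le t$.

If $r=t$, then $F(U)$ meets $R$ at $t\one$, so $x\in T\cap F(U)=F(T)$.
Conversely, if $x\in F(T)$, the first paragraph applies with $R$ and $T$
exchanged and gives $t\le r$.
\end{proof}

We now define the objective function. Let $x\in\R^n_+$. Every strictly efficient
point of $\scmp\{x\}$ is a permutation of $x$, so \emph{intermediate Pareto} and
\emph{anonymity} give
\begin{equation}\label{eq_self}
  x\in F(\scmp\{x\}).
\end{equation}
Lemma~\ref{lem_tie}, applied to $\scmp\{x\}$, therefore provides $r\ge0$ such
that
\begin{equation}\label{eq_defV}
  x,\,r\one\in F(R)\quad\text{for some }R\in\E.
\end{equation}
By Lemma~\ref{lem_compare}, only one number $r$ satisfies \eqref{eq_defV}. Call
it $V(x)$.

Given $S\in\E$, take $t$ from Lemma~\ref{lem_tie}. Then $F(S)=S\cap F(S_t)$ by
\emph{weak IIA}. For each $x\in S$, Lemma~\ref{lem_compare} with $R$ from
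\eqref{eq_defV} and $T=S_t$ says that $V(x)\le t$, with equality exactly when
$x\in F(S)$. Since $F(S)$ is nonempty,
\begin{equation}\label{eq_rational}
  F(S)=\argmax_{x\in S}V(x)\qquad\text{for every }S\in\E.
\end{equation}

The function $V$ is a mean. It is nondecreasing and symmetric because, by
\eqref{eq_self} and \eqref{eq_rational}, each $x$ maximizes $V$ on $\scmp\{x\}$.
Replacing $R$ by $\lambda R$ in \eqref{eq_defV} shows that it is homogeneous.
Taking $R=[0,1]^n$ shows that $V(\one)=1$. Note also that, by \eqref{eq_defV},
the set $Y$ in \eqref{eq_explicit} is $\{y\in\R^n_+\mid V(y)=1\}$.

\begin{lem}\label{lem_envelope}
For every $x\in\R^n_+$,
\[
  V(x)=\max_{y\in Y}\min_{w\in\Delta}c_y(w)\prod_{i\in N}x_i^{w_i},
\]
and the maximum and all the minima are attained.
\end{lem}

\begin{proof}
Let $y\in Y$, so that $y\ne\zero$. The function $c_y$ is finite exactly on the
face $\Delta_y=\{w\in\Delta\mid w_i=0\text{ whenever }y_i=0\}$. Hence
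\[
  \min_{w\in\Delta}c_y(w)\prod_{i\in N}x_i^{w_i}
  =\min_{w\in\Delta_y}\prod_{i:\,y_i>0}\Bigl(\frac{x_i}{y_i}\Bigr)^{w_i}
  =\min_{i:\,y_i>0}\frac{x_i}{y_i},
\]
with the minimum attained at a vertex. Call this number $s$. Then
$\zero\le sy\le x$, so $0\le s=V(sy)\le V(x)$. We have $s=V(x)$ for $y=x/V(x)$ if
$V(x)>0$, and for $y=\one$ if $V(x)=0$.
\end{proof}

Let $\C=\{c_y\mid y\in Y\}$. Each $c_y$ is log-convex, since $\log c_y$ is linear
on $\Delta_y$. The collection is symmetric, since $Y$ is symmetric and
$(c_y)^\pi=c_z$ for $z=y^{\pi^{-1}}$. Lemma~\ref{lem_envelope} at $x=\one$ gives
$\max_{c\in\C}\min_{w\in\Delta}c(w)=1$. Finally, for $S\in\B$ we have
$S/b(S)\in\BE$, and \emph{scale invariance} gives $F(S)=b(S)\,F(S/b(S))$. Now
\eqref{eq_main} follows from \eqref{eq_rational} and Lemma~\ref{lem_envelope}.
\qed

\subsection{Proof of Theorem~\ref{thm_main}: (b) implies (a)}\label{app_if}

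\begin{lem}\label{lem_cont}
A mean $V$ that attains a maximum on every $S\in\BE$ is continuous on $\R^n_+$.
\end{lem}

\begin{proof}
Let $x^k\to x$ in $\R^n_+$. For each $\lambda\in(0,1)$ we eventually have
$x^k\ge\lambda x$, so $\liminf_kV(x^k)\ge V(x)$.

Suppose that $\limsup_kV(x^k)>V(x)$. Passing to a subsequence, we may assume that
$V(x^k)\ge L>V(x)$ for some $L$ and all $k\ge1$. Scale $x^k$ down to a vector
$y^k\le x^k$ with $V(y^k)=Lk/(k+1)$, and put $S=\scmp\{x,y^1,y^2,\dots\}$. This
set is bounded. It is also closed. Indeed, if a convergent sequence in $S$ has
infinitely many terms in one of the closed sets $\scmp\{x\}$ or $\scmp\{y^k\}$,
then its limit lies in that set. Otherwise it has a subsequence dominated by
$(x^{k_j})^\pi$ with $\pi$ fixed and $k_j\to\infty$, so its limit lies in
$\scmp\{x\}$. As $S$ is symmetric and $y^1\ne\zero$, we conclude that $S\in\BE$.
But $V<L$ on $S$, while $V(y^k)\to L$. Thus $V$ has no maximum on $S$, a
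contradiction.
\end{proof}

Assume (b), and for $x\in\R^n_+$ put
$V(x)=\sup_{c\in\C}\inf_{w\in\Delta}c(w)\prod_ix_i^{w_i}$. This function is
nondecreasing. It is homogeneous because the weights sum to one, and symmetric
because $\C$ is symmetric. The normalization gives $V(\one)=1$, whence
$\min_ix_i\le V(x)\le\max_ix_i$. So $V$ is a mean, and
\[
  F(S)=\argmax_{x\in S}V\bigl(x/b(S)\bigr)\qquad\text{for every }S\in\B.
\]

\emph{Scale invariance} follows from $b(aS)=a\,b(S)$. For $S\in\BE$, homogeneity
of $V$ gives $F(S)=\argmax_{x\in S}V(x)$. This implies \emph{weak IIA}. It also
implies \emph{anonymity}, since symmetric problems belong to $\BE$.

If $y\gg x\ge\zero$, then $V(y)>0$ and $x\le\lambda y$ for some
$\lambda\in(0,1)$, so $V(x)<V(y)$. Since normalization preserves $\gg$, chosen
points are weakly efficient. Given $x\in F(S)$, a maximizer of $\sum_iz_i$ on the
compact set $\{z\in S\mid z\ge x\}$ is strictly efficient. It is chosen because
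$V$ is nondecreasing. This proves \emph{intermediate Pareto}.

Since $F$ is nonempty-valued, Lemma~\ref{lem_cont} shows that $V$ is continuous.
Let $S^k\to S$ in $\B$, and let $x^k\in F(S^k)$ converge to $x\in S$. Then
$b(S^k)\to b(S)\gg\zero$, and each $y\in S$ is the limit of points $y^k\in S^k$.
Taking limits in $V(x^k/b(S^k))\ge V(y^k/b(S^k))$ gives
$V(x/b(S))\ge V(y/b(S))$. Hence $x\in F(S)$, which proves \emph{continuity}.
\qed

\subsection{Proof of Theorem~\ref{thm_full}}

Suppose that $F$ satisfies the axioms. In Section~\ref{app_onlyif}, let $\E$
consist of all of $\B$ and the set $\{\zero\}$. The properties listed in the
first paragraph of that section still hold, with IIA in place of weak IIA. The
three lemmas and \eqref{eq_rational} follow as before, with
$Y=\{y\in\R^n_+\mid V(y)=1\}$. Since \eqref{eq_rational} now covers every
problem, the final normalization is omitted.

Conversely, suppose that the solution $F$ has the stated form. Then it maximizes
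the mean $V$ of Section~\ref{app_if} on every problem, which gives IIA,
homogeneity, and anonymity. The last two paragraphs of that section, without the
divisions by $b(S)$ and $b(S^k)$, give intermediate Pareto and continuity.
\qed

\end{document}
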